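\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\maxd}{\operatorname{max}'}

\title{Strong stationarity without ample controls\\
for viscous fatigue damage in elastic bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a viscous two-field damage model with fatigue in which
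the displacement is retained and the control is the body force. The load reaches the
non-smooth flow rule only through the elastic energy, and the density condition behind
the known strong stationarity theorems can fail. We prove a multiplier rule for
history-dependent non-smooth ODEs that requires no constraint qualification. It implies
that every B-stationary load satisfies the sign conditions of strong stationarity
wherever the elastic driving force of the damage is non-zero. For displacement tracking
with general fatigue laws, and for logistic fatigue laws with general objectives, B- and
strong stationarity are shown to be equivalent under conditions on the data alone. For
boundary tractions we construct a strict local minimizer that is not strongly stationary.
\end{abstract}

\section{Introduction}

Damage in an elastic body is caused by mechanical loads, and fatigue lowers the threshold
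at which it grows \cite{ACO}. With viscosity, the flow rule is a history-dependent
evolutionary variational inequality. Betz \cite{Betz} showed that such inequalities are
non-smooth ODEs in Hilbert space and derived strong stationarity conditions for two
fatigue damage models. There, as in \cite{Betz19,Betz23}, the displacement is left out
and the control is a source term in an equation for the damage.

In this paper the control is the force. We consider the two-field model of
\cite{DH,MS} with the fatigue term of \cite{Betz23,Betz}:
\begin{subequations}\label{state}
\begin{gather}
\epsilon\,\dot d=\max\big(\beta(\varphi-d)-\kappa(H(d)),0\big),\qquad d(0)=0,
\label{state-d}\\
-\dv\big(g(\varphi)\C e(u)\big)=\ell,\qquad u=u_D\ \text{ on }\Gamma_D,
\label{state-u}\\
-\alpha\Delta\varphi+\beta(\varphi-d)+\tfrac12 g'(\varphi)\,\C e(u):e(u)=0,
\label{state-phi}
\end{gather}
\end{subequations}
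with natural boundary conditions otherwise. Here $u$ is the displacement, $e(u)$ the
linearized strain, and $d$ and $\varphi$ are the local and the nonlocal damage. The
function $g$ degrades the stiffness, $H$ is the history operator, $\kappa$ the fatigue
law and $\ell$ the load.

A control is \emph{B-stationary} if all directional derivatives of the reduced objective
are non-negative. \emph{Strong stationarity} expresses this property by a system of
multipliers. Its decisive part is a sign condition on the biactive set, where the first
argument of $\max$ vanishes. Since Mignot \cite{Mignot}, the standard proofs have needed
\emph{ample} controls: the directions in which the linearized equation differentiates the
non-smooth map must form a dense set. See \cite[Assumption 2.6]{Betz19},
\cite[Section 2]{Betz}, \cite{BC} and the discussion in \cite{ABW}. In static plasticity,
artificial controls were added to enforce this \cite{HMW13}. For \eqref{state} the
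control only produces directions in a subspace, whose closure can have infinite
codimension (Remark \ref{rem:notdense}).

The closest earlier result on \eqref{state} is due to Susu \cite{Susu}, who treated
constant $\kappa$ and obtained an optimality system by assuming that the biactive set of
the optimal state is negligible. For a related model with boundary forces, an optimality
system was derived in \cite{FH} after smoothing the irreversibility constraint. To our
knowledge, strong stationarity has not been proved for a damage model controlled by
forces unless strict complementarity is assumed.

Under the usual conditions for the well-posedness of \eqref{state}, we obtain:
\begin{itemize}
\item a multiplier rule for history-dependent non-smooth ODEs without constraint
qualification, which gives strong stationarity under a condition much weaker than density
(Theorem \ref{thm:abstract});
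\item for body forces, an optimality system whose sign condition holds wherever the
driving force $g'(\varphi)\C e(u):e(u)$ is non-zero (Theorem \ref{thm:main});
\item the equivalence of B- and strong stationarity under hypotheses on the objective or
on the fatigue law, with none on the optimal state (Theorems \ref{thm:tracking} and
\ref{thm:fatigue});
\item the failure of strong stationarity for boundary tractions (Theorem
\ref{thm:traction}).
\end{itemize}

The paper is organized as follows. Section \ref{sec:abstract} contains the multiplier
rule. Directions that no control produces are simulated by controls that switch rapidly in
time. This is the chattering device of relaxed control theory \cite{Warga}, applied here
to the linearized problem. The multipliers arise as generalized gradients of a value
function, in the spirit of \cite{Clarke}. For the function $\max$, it then suffices that
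the \emph{moduli} of the available directions can be concentrated on small sets.

In Section \ref{sec:model} we linearize \eqref{state} and prove this concentration
property for body forces. The construction uses localized oscillations, as in
\cite{Tartar}, and its purpose resembles that of the localized potentials of
\cite{Gebauer}. The difficulty is that the strain is merely integrable, while
\eqref{state-phi} spreads every local error over the whole body.

Section \ref{sec:control} contains the results on the control problem. What remains there
is to exclude biactive points without driving force. For tracking objectives the adjoint
system does this. For suitable fatigue laws the history dependence does it, at every load.

\subsection*{Notation}
We fix $T>0$. The spaces $H^1_0(0,T;Y)$ and $H^1_T(0,T;Y)$ consist of the functions in
$H^1(0,T;Y)$ that vanish at $0$ and at $T$, respectively. We write $Q=(0,T)\times\Omega$
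and $z_+=\max(z,0)$, and $\maxd(z;v)$ is the directional derivative of $z\mapsto z_+$. The
norm of $L^q(\Omega)$ is $\|\cdot\|_q$. A set $E$ has Lebesgue measure $|E|$ and
characteristic function $\chi_E$. As an operator from $H^1(\Omega)$ to $H^1(\Omega)^*$,
$\Delta$ is the Neumann Laplacian. The letter $c$ denotes varying constants. We often use
that the gradient of a Sobolev function vanishes a.e.\ on each of its level sets.

\section{A multiplier rule without constraint qualification}\label{sec:abstract}

B-stationarity only involves the linearized state equation, which we take in the form
\begin{equation}\label{lin}
\dot y(t)=G_t\big((\K y)(t)+D(t)h(t)\big)\quad\text{a.e.\ in }(0,T),\qquad y(0)=0 .
\end{equation}
Superposition with $G_t$ and $D(t)$ is denoted by $G$ and $D$.

\begin{assumption}\label{ass:abstract}
$X$, $Y$ and $Z$ are separable Hilbert spaces, and $X$ and $Y$ are identified with their
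duals. Moreover:
\begin{enumerate}
\item The maps $G_t:X\to Y$ are positively homogeneous and Lipschitz continuous, uniformly
in $t$. For each $v\in X$, $t\mapsto G_t(v)$ is measurable.
\item $D\in C([0,T];\mathcal L(Z,X))$.
\item $\K:L^2(0,T;Y)\to L^2(0,T;X)$ is linear and
$\|(\K y)(t)\|\le c\,\big(\|y(t)\|+\int_0^t\|y\|\,d\tau\big)$ a.e.
\item The linearized objective is
$\Lambda(y,h)=\int_0^T(\gamma,y)+\langle a,h\rangle\,dt$, where $\gamma\in L^2(0,T;Y)$
and $a\in L^2(0,T;Z^*)$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:gronwall}
Let $\mathcal N:C([0,T];Y)\to L^2(0,T;Y)$ satisfy
$\|\mathcal N(y_1)(t)-\mathcal N(y_2)(t)\|\le c\max_{[0,t]}\|y_1-y_2\|$ a.e. Then
$\dot y=\mathcal N(y)$ has a unique solution $y\in H^1_0(0,T;Y)$, and
\[
\max_{[0,T]}\|y-\tilde y\|\le e^{cT}\max_{t\in[0,T]}
\Big\|\tilde y(t)-\int_0^t\mathcal N(\tilde y)\,d\tau\Big\|
\qquad\forall\,\tilde y\in C([0,T];Y).
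\]
\end{lemma}
\begin{proof}
The map $y\mapsto\int_0^{\,\cdot}\mathcal N(y)$ is a contraction for the norm
$\max_te^{-2ct}\|y(t)\|$. The estimate is Gronwall's lemma for
$t\mapsto\max_{[0,t]}\|y-\tilde y\|$.
\end{proof}

In particular, \eqref{lin} has a unique solution $y_h$, which depends Lipschitz
continuously on $h\in L^2(0,T;Z)$. B-stationarity reads
\begin{equation}\label{B}
\Lambda(y_h,h)\ge0\qquad\forall\,h\in L^2(0,T;Z).
\end{equation}

\begin{definition}[Accessible directions]
We call $v\in X$ \emph{accessible at time $t$} if, for all $x\in X$ and $\eta\in Y$,
\begin{equation}\label{acc}
\inf_{k\in Z}\ \tfrac12\big(\eta,\,G_t(x+D(t)k)+G_t(x-D(t)k)\big)
\le\big(\eta,\,G_t(v)+G_t(x-v)\big).
\end{equation}
\end{definition}

The direction $0$ is always accessible (take $k=0$). If $D(t)$ has dense range, then every
$v$ is accessible (let $D(t)k\to2v-x$). Thus the next theorem covers the case of ample
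controls treated in \cite[Theorem 2.11]{Betz19}, although we do not claim uniqueness of the
multipliers.

\begin{theorem}[Multiplier rule]\label{thm:abstract}
If \eqref{B} holds, then there exist $\xi\in H^1_T(0,T;Y)$ and $\lambda\in L^2(0,T;X)$
such that
\begin{subequations}\label{S}
\begin{gather}
-\dot\xi-\K^*\lambda=\gamma,\label{S1}\\
D^*\lambda+a=0,\label{S2}\\
\big(\xi(t),G_t(v(t))\big)\ge\big(\lambda(t),v(t)\big)\quad\text{a.e.\ in }(0,T),
\label{S3}
\end{gather}
\end{subequations}
where \eqref{S3} holds for every $v\in L^2(0,T;X)$ such that $v(t)$ is accessible at time
$t$ for a.e.\ $t$. Conversely, if \eqref{S} holds with arbitrary $v\in L^2(0,T;X)$, then
\eqref{B} holds.
\end{theorem}

\begin{proof}
By integration by parts, a pair of square integrable functions $(\xi,\lambda)$ satisfies
$\xi\in H^1_T(0,T;Y)$, \eqref{S1} and \eqref{S2} if and only if
\begin{equation}\label{identity}
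\Lambda(y,h)=\int_0^T(\xi,\dot y)-(\lambda,\K y+Dh)\,dt
\qquad\forall\,(y,h)\in H^1_0(0,T;Y)\times L^2(0,T;Z).
\end{equation}
Choosing $y=y_h$ and $v=\K y_h+Dh$ proves the converse statement. Now assume \eqref{B}.

\emph{Step 1: the value function.} For $\pi=(\pi_1,\pi_2)\in L^2(0,T;Y\times X)$, let
$y_h^\pi\in H^1_0(0,T;Y)$ solve $\dot y=G(\K y+Dh+\pi_2)+\pi_1$, and set
\[
V(\pi)=\inf\{\Lambda(y^\pi_h,h):h\in L^2(0,T;Z)\}.
\]
By \eqref{B}, $V(0)=0$. By Lemma \ref{lem:gronwall}, $y_h^\pi$ is Lipschitz continuous in
$\pi$, uniformly in $h$. Hence $V$ is finite and Lipschitz continuous. It is positively
homogeneous because $G$ is. Therefore
\[
V^\circ(\pi)=\sup_{\pi'}\big(V(\pi'+\pi)-V(\pi')\big)
\]
is sublinear and bounded by $c\|\pi\|$. The Hahn--Banach theorem provides
$(\xi,\lambda)\in L^2(0,T;Y\times X)$ with
\begin{equation}\label{HB}
\int_0^T(\xi,\pi_1)+(\lambda,\pi_2)\,dt\le V^\circ(\pi)\qquad\forall\,\pi .
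\end{equation}

\emph{Step 2: the adjoint equations.} Let $(y,h)$ be as in \eqref{identity} and put
$\pi=(\dot y,-\K y-Dh)$. Then $y^{\pi'+\pi}_{h'+h}=y^{\pi'}_{h'}+y$ for all $\pi'$ and
$h'$. Hence $V(\pi'+\pi)=V(\pi')+\Lambda(y,h)$, and $V^\circ(\pi)=\Lambda(y,h)$. Applying
\eqref{HB} to $\pm(y,h)$ gives \eqref{identity}.

\emph{Step 3: convex combinations.} Let $v$ be as in the theorem and $x\in L^2(0,T;X)$. We
claim that $G(v)+G(x-v)$ lies in the closed convex hull, in $L^2(0,T;Y)$, of the functions
\[
M(k)=\tfrac12\big(G(x+Dk)+G(x-Dk)\big),\qquad k\in L^2(0,T;Z).
\]
Let $\eta\in L^2(0,T;Y)$ and let $(k_j)$ be dense in $Z$. For each $n$, the integrable
function $\min_{j\le n}(\eta(t),M(k_j)(t))$ equals $(\eta(t),M(k)(t))$ for a simple
function $k$. Monotone convergence and \eqref{acc} give
\[
\inf_{k\in L^2(0,T;Z)}\int_0^T(\eta,M(k))\,dt\le\int_0^T\big(\eta,G(v)+G(x-v)\big)\,dt .
\]
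The claim follows from the separation theorem.

\emph{Step 4: chattering.} Put $\pi_v=(G(v),-v)$. We show that
\begin{equation}\label{mono}
V(\pi)\le V(\pi+\pi_v)\qquad\forall\,\pi .
\end{equation}
Fix $h$, and let $y=y_h^{\pi+\pi_v}$ and $x=\K y+Dh+\pi_2$. Then
$\dot y=G(v)+G(x-v)+\pi_1$. Let $\delta>0$. By Step 3 there are finitely many
$k_i\in L^2(0,T;Z)$, occurring in pairs $\pm k$ of equal weight, and weights
$\theta_i\ge0$ with
\[
\sum_i\theta_i=1,\qquad\sum_i\theta_ik_i=0,\qquad
\Big\|\sum_i\theta_iG(x+Dk_i)-G(v)-G(x-v)\Big\|_{L^1(0,T;Y)}\le\delta .
\]
Split $[0,1)$ into intervals of lengths $\theta_i$, and let $\chi_i$ be the $1$-periodic
extensions of their characteristic functions. For every integrable $f$, the integrals
$\int_0^t(\chi_i(n\tau)-\theta_i)f(\tau)\,d\tau$ tend to zero uniformly in $t$ as
$n\to\infty$. This is clear for step functions and extends by density. Set
$k^n(t)=\sum_i\chi_i(nt)k_i(t)$. Since $G(x+Dk^n)=\sum_i\chi_i(n\,\cdot)\,G(x+Dk_i)$, we
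obtain
\[
\int_0^T\langle a,k^n\rangle\,dt\to0,\qquad
\limsup_{n\to\infty}\max_t\Big\|y(t)-\int_0^t\big(G(x+Dk^n)+\pi_1\big)\,d\tau\Big\|
\le\delta .
\]
Lemma \ref{lem:gronwall} yields $\limsup_n\max_t\|y^\pi_{h+k^n}-y\|\le c\delta$, with $c$
independent of $\delta$. Hence
$V(\pi)\le\limsup_n\Lambda(y^\pi_{h+k^n},h+k^n)\le\Lambda(y,h)+c\delta$. Letting
$\delta\to0$ and taking the infimum over $h$ proves \eqref{mono}.

Thus $V^\circ(-\pi_v)\le0$, and \eqref{HB} gives $\int_0^T(\xi,G(v))-(\lambda,v)\,dt\ge0$.
As $0$ is accessible, we may replace $v$ by $\chi_Iv$ for any measurable $I\subset(0,T)$.
This proves \eqref{S3}.
\end{proof}

For the non-linearity in \eqref{state-d}, accessibility depends only on the moduli
$|D(t)k|$.

\begin{lemma}[Accessible directions for $\max$]\label{lem:max}
Fix $t$. Let $X=Y=L^2(\Omega)$ and $G_t=\frac1\epsilon\maxd(z;\cdot)$ with
$z\in L^2(\Omega)$. Suppose that $P\subset\Omega$ is measurable and that, for every
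$\zeta\in L^2(\Omega)$,
\begin{equation}\label{peak}
\int_\Omega\zeta\,|D(t)k|\,dx\ge0\quad\forall\,k\in Z
\qquad\Longrightarrow\qquad\zeta\ge0\ \text{ a.e.\ in }P .
\end{equation}
Then every $v\in L^2(\Omega)$ that vanishes a.e.\ in $\{z=0\}\setminus P$ is accessible at
time $t$.
\end{lemma}
\begin{proof}
Let $B=\{z=0\}$. Then $\epsilon\,G_t(v)$ is the sum of a linear map and $\frac12\chi_B|v|$.
Since $\frac12(|f+r|+|f-r|)=\max(|f|,|r|)$, condition \eqref{acc} becomes
\[
\inf_{k\in Z}\int_B\eta\max(|f|,|D(t)k|)\,dx\le\int_B\eta\,(|v|+|f-v|)\,dx
\qquad\forall\,f,\eta\in L^2(\Omega).
\]
If $\eta\ge0$ a.e.\ in $B\cap P$, take $k=0$ and use that $|f|\le|v|+|f-v|$, with equality
in $B\setminus P$. Otherwise \eqref{peak} with $\zeta=\chi_B\eta$ gives a $k$ with
$\int_B\eta|D(t)k|<0$. Scaling this $k$ shows that the infimum is $-\infty$.
\end{proof}

\begin{remark}[Sharpness]
Condition \eqref{peak} cannot be weakened in general. Consider $\dot y=(Dh)_+$ with
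constant $D$, and suppose that $\zeta$ violates \eqref{peak} for $P=\Omega$. For
$\Lambda(y,h)=\int_Q\zeta\,(2y-(T-t)Dh)$ we have
$\Lambda(y_h,h)=\int_Q(T-t)\zeta|Dh|\ge0$. But \eqref{S1} forces $\xi=2(T-t)\zeta$, whereas
\eqref{S3} for all $v$ would require $\xi\ge0$. So for this equation, \eqref{peak} with
$P=\Omega$ is necessary and sufficient for B- and strong stationarity to agree for all
objectives.
\end{remark}

\section{The damage model with displacement}\label{sec:model}

Let $W^{1,q}_D$ be the closure in $W^{1,q}(\Omega)^N$ of the smooth fields vanishing near
$\Gamma_D$. We put $H^1_D=W^{1,2}_D$ and $W_D^{-1,q}=(W_D^{1,q'})^*$, and we define
$\langle-\dv\sigma,v\rangle=\int_\Omega\sigma:e(v)\,dx$. The following is assumed from now
on.

\begin{assumption}\label{ass:model}
The numbers $\alpha,\beta,\epsilon$ are positive, and:
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, and
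$\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure. The tensor
$\C$ is measurable, bounded, symmetric and uniformly positive definite on symmetric
matrices.
\item $g\in C^2(\R)$ satisfies $\inf g>0$, and $g,g',g''$ are bounded.
\item\label{it:p} There is $p\in(N,4]$ such that
$-\dv(g(\varphi)\C e(\cdot)):W^{1,p}_D\to W_D^{-1,p}$ is invertible for every measurable
$\varphi$, with a uniform bound for the inverses. Moreover,
$u_D\in C([0,T];W^{1,p}(\Omega)^N)$.
\item $\kappa:\R\to\R$ is Lipschitz continuous and differentiable. The operator
$H:L^2(Q)\to L^2(Q)$ is G\^ateaux differentiable, and
$\|H(d_1)(t)-H(d_2)(t)\|_2\le c\int_0^t\|d_1-d_2\|_2\,d\tau$ a.e.
\end{enumerate}
\end{assumption}

The last item is the hypothesis of \cite[Section 4]{Betz}. For $N=2$, the invertibility in
item \ref{it:p} holds for some $p>2$ whenever $\overline\Omega\setminus\Gamma_D$ is regular
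in the sense of Gr\"oger \cite{HMW11}. For $N=3$ it is a restriction, which is also imposed
in the existence theory of \cite{MS}.

\subsection{Preliminaries}

The well-posedness of the model without fatigue is due to Meyer and Susu \cite{MS,Susu}.
We follow their reduction to $\varphi$ and include a proof, since we need particular
spaces. Set
\[
s=\frac p2,\qquad\frac1q=\frac12-\frac1p,\qquad
\W=\{\psi\in H^1(\Omega):\Delta\psi\in L^s(\Omega)\},\qquad L_0=-\alpha\Delta+\beta .
\]
Since $p>N$, the embedding $H^1(\Omega)\subset L^q(\Omega)$ is compact, and
$L_0:\W\to L^s(\Omega)$ is an isomorphism for the graph norm on $\W$. As $s>N/2$, the space
$\W$ embeds in a H\"older space on $\overline\Omega$ \cite{Nittka}, hence compactly in
$C(\overline\Omega)$. By interior regularity it embeds in $W^{2,s}(\Omega')$ for every
$\Omega'\Subset\Omega$.

With $(u,\varphi)\in W^{1,p}(\Omega)^N\times\W$ we associate
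\begin{gather*}
\Sigma=g'(\varphi)\C e(u)\in L^p,\qquad
\omega=\beta+\tfrac12g''(\varphi)\C e(u):e(u)\in L^s,\qquad L=-\alpha\Delta+\omega,\\
\A(v,\psi)=\big(-\dv(g(\varphi)\C e(v)+\psi\Sigma),\ L\psi+\Sigma:e(v)\big).
\end{gather*}
The operator $\A$ is the linearization of \eqref{state-u}--\eqref{state-phi}. It is
symmetric and bounded from $H^1_D\times H^1(\Omega)$ to the dual space. Note that $\Sigma$
vanishes exactly where the driving force $g'(\varphi)\C e(u):e(u)$ does.

\begin{lemma}[The elliptic system]\label{lem:elliptic}
For every $M>0$ there is $\beta_0>0$ such that the following holds for $\beta\ge\beta_0$.
Let $(\ell,u_D,d)\in W_D^{-1,p}\times W^{1,p}(\Omega)^N\times L^2(\Omega)$ with
$\|\ell\|,\|u_D\|<M$. Then \eqref{state-u}--\eqref{state-phi} has a unique solution
$(u,\varphi)\in W^{1,p}(\Omega)^N\times\W$. It is a $C^1$ function of the data, and a $C^2$
function if $g\in C^3(\R)$. The map $d\mapsto\varphi$ has Lipschitz constant $2$ in
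$L^2(\Omega)$. At the solution, $\A$ is coercive on $H^1_D\times H^1(\Omega)$ and
$L:\W\to L^s(\Omega)$ is an isomorphism.
\end{lemma}
\begin{proof}
The constants below depend on $M$ but not on $\beta$ or $d$. For $\varphi\in H^1(\Omega)$,
let $u(\varphi)$ solve \eqref{state-u}. Then $\|e(u(\varphi))\|_p\le c$. Testing the
difference of two such equations with the difference of their solutions gives
$\|e(u(\varphi_1)-u(\varphi_2))\|_2\le c\|\varphi_1-\varphi_2\|_q$. Put
$F(\varphi)=\frac12g'(\varphi)\C e(u(\varphi)):e(u(\varphi))$. The inequalities of H\"older
and Young provide $c_0,c_1>0$ such that, with $\A$ evaluated at any $(u(\varphi),\varphi)$,
\begin{gather*}
|\langle F(\varphi_1)-F(\varphi_2),\psi\rangle|\le c_1\|\varphi_1-\varphi_2\|_q\|\psi\|_q,\\
\langle\A(v,\psi),(v,\psi)\rangle\ge c_0\|e(v)\|_2^2+\langle L_0\psi,\psi\rangle
-c_1\|\psi\|_q^2 .
\end{gather*}
By Ehrling's lemma, $c_1\|\psi\|_q^2\le\frac12\langle L_0\psi,\psi\rangle$ for
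$\beta\ge\beta_0$. Then $L_0+F$ is strongly monotone and Lipschitz continuous on
$H^1(\Omega)$. So $L_0\varphi+F(\varphi)=\beta d$ has a unique solution, with the stated
Lipschitz bound. It lies in $\W$ because $F(\varphi)\in L^s(\Omega)$.

By Korn's inequality $\A$ is coercive, and so is $L$. As a map from $W^{1,p}_D\times\W$ to
$W_D^{-1,p}\times L^s(\Omega)$, $\A$ is a compact perturbation of the triangular
isomorphism $(v,\psi)\mapsto(-\dv(g(\varphi)\C e(v)),\,L_0\psi+\Sigma:e(v))$. Being
injective, it is an isomorphism. The same argument applies to $L$. Finally,
$\W\subset C(\overline\Omega)$ implies that the left-hand sides of
\eqref{state-u}--\eqref{state-phi} are $C^1$ between these spaces, and $C^2$ if $g\in C^3$.
The implicit function theorem completes the proof.
\end{proof}

For the rest of the paper we fix $M>\max_t\|u_D(t)\|$ and $\beta\ge\beta_0$. The loads are
taken from the open set
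\[
\mathcal O=\{\ell\in C([0,T];W_D^{-1,p}):\max_t\|\ell(t)\|<M\}.
\]
Along a solution of \eqref{state} we write $z=\beta(\varphi-d)-\kappa(H(d))$, and $R(t)$
denotes the second component of $\A(t)^{-1}$. We define
\begin{equation}\label{setting}
\begin{gathered}
X=Y=L^2(\Omega),\qquad Z=(H^1_D)^*,\qquad G_t=\tfrac1\epsilon\maxd(z(t);\cdot),\\
D(t)h=\beta R(t)(h,0),\qquad
\K y=\beta^2R(\cdot)(0,y)-\beta y-(\kappa\circ H)'(d)\,y .
\end{gathered}
\end{equation}

\begin{proposition}[Control-to-state map]\label{prop:S}
For every $\ell\in\mathcal O$, system \eqref{state} has a unique solution
$S(\ell)=(d,u,\varphi)\in C([0,T];L^2(\Omega)\times W^{1,p}(\Omega)^N\times\W)$ with
$d\in H^1_0(0,T;L^2(\Omega))$. The map $S$ is continuous and directionally differentiable
into this space of continuous functions. The quantities \eqref{setting} satisfy items 1--3
of Assumption \ref{ass:abstract}, and
\[
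S'(\ell;h)=\big(y_h,\ \A(\cdot)^{-1}(h,\beta y_h)\big).
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:elliptic}, \eqref{state} reduces to an equation
$\dot d=\mathcal N(d,\ell)$. Lemma \ref{lem:gronwall} applies to it with a constant
independent of $\ell$. Superposition with a $C^1$ map is $C^1$ on continuous functions of
time. The maps $\kappa$ and $(\cdot)_+$ are Lipschitz continuous and directionally
differentiable on $L^2(Q)$, so the chain rule applies to them. Hence
$\mathcal N:C([0,T];L^2(\Omega))\times\mathcal O\to L^2(Q)$ is continuous, with directional
derivative $G(\K y+Dh)$ in direction $(y,h)$. Assumption \ref{ass:abstract} holds because
$t\mapsto\A(t)^{-1}$ is continuous and $(\kappa\circ H)'(d)$ inherits the integral bound
for $H$. Lemma \ref{lem:gronwall} with $\tilde y=d$ gives the continuity of
$\ell\mapsto d$. For the load $\ell+\tau h$, the function $\tilde y=d+\tau y_h$ has residual
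$o(\tau)$, which gives the derivative $y_h$. The statements on $(u,\varphi)$ follow from
Lemma \ref{lem:elliptic}.
\end{proof}

\begin{remark}[The controls need not be ample]\label{rem:notdense}
Let $\Omega=(0,1)^2$, $\Gamma_D=\partial\Omega$, $u_D=(x_1,0)$ and $\ell=0$. Let $\C$ be
the identity and $\kappa$ constant. Then $u=u_D$, and $d,\varphi,\omega,\Sigma$ do not
depend on $x$. Every $\psi$ in the range of $D(t)$ satisfies $L\psi=c\,\partial_1v_1$ for
some $v\in H^1_D$. Testing with $\cos(j\pi x_2)$ shows that $\psi$ is orthogonal to
$\cos(j\pi x_2)$ for all $j\ge0$. So the closure of the range has infinite codimension,
even where $\Sigma\ne0$.
\end{remark}

\subsection{Concentration of the linearized damage}

\begin{proposition}\label{prop:peak}
In the setting \eqref{setting}, condition \eqref{peak} holds for every $t$ with
$P=\{\Sigma(t)\ne0\}$.
\end{proposition}
\begin{proof}
We suppress $t$. Let $b$ be the $j$-th row of $\Sigma$ and let $\eta\in C_c^\infty(\Omega)$.
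Let $v$ have $j$-th component $-\eta$ and all other components zero, and put
$\psi=L^{-1}(b\cdot\nabla\eta)$. Then the second component of $\A(v,\psi)$ vanishes, so
$\psi$ is in the range of $D$. Suppose that $\zeta\in L^2(\Omega)$ is negative on a subset
of $\{b\ne0\}$ of positive measure. It suffices to find $\eta$ with
$\int_\Omega\zeta|\psi|<0$.

\emph{Step 1: a covering.} There are $\mu>0$ and a compact set $E\subset\Omega$ with
$|E|>0$, consisting of $L^2$-Lebesgue points of $b$, on which $\zeta\le-\mu$ and
$\mu\le|b|\le1/\mu$. Fix an open set $\Omega'$ with $E\subset\Omega'\Subset\Omega$. Let
$\delta\in(0,1)$. All constants below are independent of $\delta$. By the theorems of
Lebesgue and Vitali, there are finitely many disjoint balls $B_i\subset\Omega'$, with
centres $x_i\in E$ and radii $r_i\le\delta$, such that, with $b_i=b(x_i)$,
\begin{equation}\label{vitali}
\int_{B_i}|b-b_i|^2\,dx\le\delta^2|B_i|,\qquad|B_i\setminus E|\le\delta|B_i|,\qquad
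\sum_i|B_i|\ge\tfrac12|E| .
\end{equation}

\emph{Step 2: building blocks.} Let $\mathbb B$ be the unit ball. Fix a subspace of
$C_c^\infty(\mathbb B)$ of dimension $N+2$, and let $\mathbb S$ be its unit sphere in the
$C^3$ norm. No directional derivative of a non-zero test function vanishes identically. By
compactness there is thus $c_0>0$ with
\[
\int_{\mathbb B}|n\cdot\nabla\hat\phi|\,dx\ge c_0|\mathbb B|
\qquad\text{for all }\hat\phi\in\mathbb S\text{ and }|n|=1 .
\]
Put $\phi_i(x)=r_i\hat\phi_i((x-x_i)/r_i)$, where $\hat\phi_i\in\mathbb S$ is chosen so that
\begin{equation}\label{moments}
f_i:=(b-b_i)\cdot\nabla\Delta\phi_i\quad\text{is orthogonal to all affine functions.}
\end{equation}
This is possible, because \eqref{moments} consists of $N+1$ homogeneous linear conditions
on $\hat\phi_i$. Define
\[
\eta=-\alpha\sum_i\Delta\phi_i,\qquad\Phi=\sum_ib_i\cdot\nabla\phi_i,\qquad f=\sum_if_i .
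\]
Then $\|\Phi\|_\infty\le c$, $\|\Phi\|_1\ge\frac12c_0\mu|E|$ and
$|\{\Phi\ne0\}\setminus E|\le\delta|\Omega|$. Consequently,
\begin{equation}\label{negative}
\int_\Omega\zeta|\Phi|\,dx\le-\tfrac12c_0\mu^2|E|+c\sqrt\delta .
\end{equation}
Moreover, $b\cdot\nabla\eta=-\alpha\Delta\Phi-\alpha f$, which means
\[
\psi-\Phi=-L^{-1}(\omega\Phi)-\alpha L^{-1}f .
\]
By \eqref{negative}, it remains to show that both terms on the right tend to zero in
$L^2(\Omega)$ as $\delta\to0$.

\emph{Step 3: the errors.} The functions $\Phi$ are uniformly bounded and have mean zero
on each $B_i$. So they converge weakly$^*$ to zero in $L^\infty(\Omega)$, and
$\omega\Phi\rightharpoonup0$ in $L^s(\Omega)$. Since $L^{-1}:L^s(\Omega)\to L^2(\Omega)$ is
compact, $L^{-1}(\omega\Phi)\to0$.

For the second term, let $\|\vartheta\|_2\le1$ and $w=L^{-1}\vartheta$. Then $w$ is bounded
in $\W$, so $\|\nabla^2w\|_{L^1(\Omega')}\le c$. As $W^{2,1}\subset L^2$ for $N\le3$, the
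Sobolev--Poincar\'e inequality yields affine functions $a_i$ with
\[
\|w-a_i\|_{L^2(B_i)}\le c\,r_i^{2-N/2}\|\nabla^2w\|_{L^1(B_i)} .
\]
By \eqref{vitali}, $\|f_i\|_2\le c\,\delta\,r_i^{N/2-2}$. The symmetry of $L$ and
\eqref{moments} now give
\[
\Big|\int_\Omega\vartheta\,L^{-1}f\,dx\Big|=\Big|\sum_i\int_{B_i}f_i\,(w-a_i)\,dx\Big|
\le c\,\delta\sum_i\|\nabla^2w\|_{L^1(B_i)}\le c\,\delta .
\]
Hence $\|L^{-1}f\|_2\le c\delta$.
\end{proof}

\section{Strong stationarity for the control by forces}\label{sec:control}

\subsection{Body forces}

Let $\U=H^1(0,T;L^2(\Omega)^N)$. This space embeds compactly in $C([0,T];W_D^{-1,p})$ and
densely in $L^2(0,T;Z)$. We consider
\begin{equation}\tag{P}\label{P}
\min_{\ell\in\U\cap\mathcal O}\ J(d,u,\varphi,\ell)\quad\text{subject to }\eqref{state}.
\end{equation}

\begin{assumption}
$J$ is Fr\'echet differentiable on
$L^2(0,T;L^2(\Omega)\times H^1(\Omega)^N\times H^1(\Omega))\times\U$.
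\end{assumption}

Let $\bar\ell\in\U\cap\mathcal O$ have the state $(\bar d,\bar u,\bar\varphi)$. We evaluate
$\bar z,\Sigma,L,\A$ and the derivatives of $J$ at this point. By Proposition \ref{prop:S},
every local minimizer is B-stationary, that is,
\begin{equation}\label{BP}
\partial_{(d,u,\varphi)}J\,S'(\bar\ell;h)+\partial_\ell J\,h\ge0\qquad\forall\,h\in\U .
\end{equation}
The biactive points without driving force form the set
\[
Q_0=\{(t,x)\in Q:\bar z(t,x)=0,\ \Sigma(t,x)=0\}.
\]

\begin{theorem}[Optimality system for body forces]\label{thm:main}
If $\bar\ell$ satisfies \eqref{BP}, then there exist adjoint states
\[
\xi\in H^1_T(0,T;L^2(\Omega)),\qquad(m,w)\in L^2(0,T;H^1_D\times H^1(\Omega))
\]
and a multiplier $\lambda\in L^2(Q)$ such that
\begin{subequations}\label{OS}
\begin{align}
-\dot\xi+\beta(\lambda-w)+[(\kappa\circ H)'(\bar d)]^*\lambda&=\partial_dJ
&&\text{in }L^2(Q),\label{OS1}\\
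-\dv\big(g(\bar\varphi)\C e(m)+w\Sigma\big)&=\partial_uJ
&&\text{in }L^2(0,T;(H^1_D)^*),\label{OS2}\\
Lw+\Sigma:e(m)-\beta\lambda&=\partial_\varphi J
&&\text{in }L^2(0,T;H^1(\Omega)^*),\label{OS3}\\
\textstyle\int_Qm\cdot h+\partial_\ell J\,h&=0&&\forall\,h\in\U,\label{OS4}\\
\lambda&=\tfrac1\epsilon\chi_{\{\bar z>0\}}\xi&&\text{a.e.\ in }\{\bar z\ne0\},\label{OS5}\\
0\le\lambda&\le\tfrac1\epsilon\xi&&\text{a.e.\ in }\{\bar z=0\}\setminus Q_0 .\label{OS6}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
Let $(m_0,w_0)=\A^{-1}(\partial_uJ,\partial_\varphi J)$. By Proposition \ref{prop:S} and
the symmetry of $\A$, the left-hand side of \eqref{BP} equals $\Lambda(y_h,h)$ with
\begin{equation}\label{gamma}
\gamma=\partial_dJ+\beta w_0,\qquad a=m_0+\partial_\ell J .
\end{equation}
Testing \eqref{BP} with $\pm h$ shows that $|\partial_\ell J\,h|\le c\|h\|_{L^2(0,T;Z)}$.
By density, $a$ extends to an element of $L^2(0,T;Z^*)$, and \eqref{B} holds. Let
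$(\xi,\lambda)$ be given by Theorem \ref{thm:abstract} and put
$(m_1,w_1)=\A^{-1}(0,\beta\lambda)$. By symmetry again,
\[
D^*\lambda=m_1,\qquad
\K^*\lambda=\beta w_1-\beta\lambda-[(\kappa\circ H)'(\bar d)]^*\lambda .
\]
The pair $(m,w)=(m_0+m_1,w_0+w_1)$ is the unique solution of \eqref{OS2}--\eqref{OS3}. For
this pair, \eqref{S1} is \eqref{OS1} and \eqref{S2} is \eqref{OS4}.

By Lemma \ref{lem:max} and Proposition \ref{prop:peak}, we may insert $v=\pm\chi_E$ in
\eqref{S3} for every measurable $E\subset Q\setminus Q_0$. Therefore
$\frac1\epsilon\xi\maxd(\bar z;\pm1)\ge\pm\lambda$ a.e.\ in $Q\setminus Q_0$. This is
\eqref{OS5}--\eqref{OS6}.
\end{proof}

As in \cite[Section 4.2]{Betz}, we call $\bar\ell$ \emph{strongly stationary} if \eqref{OS}
has a solution for which \eqref{OS6} holds a.e.\ in all of $\{\bar z=0\}$.

\begin{theorem}[B- and strong stationarity]\label{thm:equiv}
Every strongly stationary load is B-stationary. If $|Q_0|=0$, the converse holds as well.
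\end{theorem}
\begin{proof}
Let $\bar\ell$ be strongly stationary. By \eqref{OS4}, the functional $a$ in \eqref{gamma}
lies in $L^2(0,T;Z^*)$. As in the previous proof, \eqref{S1} and \eqref{S2} hold. The sign
conditions give $\lambda v\le\frac1\epsilon\xi\maxd(\bar z;v)$ a.e.\ in $Q$, for every $v$.
So Theorem \ref{thm:abstract} yields \eqref{BP}. The converse is Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
Under Assumption \ref{ass:model} alone, $Q_0$ cannot be dropped from \eqref{OS6}. Take
$\kappa=0$, $u_D=0$, $\bar\ell=0$ and $J=-\int_Qd$. Then the state vanishes, $Q_0=Q$ and
$D=0$, so \eqref{BP} holds. Let $y\in H^1_0(0,T;L^2(\Omega))$ solve
$\epsilon\dot y=(\K y)_++1$. Strong stationarity and \eqref{identity} would give
$-\int_Qy\ge0$, which is false.
\end{remark}

The next two subsections give conditions on the data under which $|Q_0|=0$.

\subsection{Displacement tracking}

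\begin{theorem}[Strong stationarity for tracking objectives]\label{thm:tracking}
Let $\C$ be constant and let $g'$ have no zeros. Suppose that
\[
J(d,u,\varphi,\ell)=\frac12\int_Q|u-u_d|^2+j(d,\varphi)
+\frac\nu2\int_Q\big(|\ell|^2+|\dot\ell|^2\big),
\]
where $\nu>0$, $j$ is Fr\'echet differentiable, and $u_d\in L^2(0,T;H^1(\Omega)^N)$
satisfies $e(u_d)\ne0$ a.e.\ in $Q$. Then B- and strong stationarity are equivalent. In
particular, every local minimizer of \eqref{P} is strongly stationary.
\end{theorem}
\begin{proof}
Let $\bar\ell$ be B-stationary, and take the multipliers of Theorem \ref{thm:main}. By
Theorem \ref{thm:equiv} it suffices to show that $E=\{\Sigma=0\}=\{e(\bar u)=0\}$ is a null
set.

We first record the interior regularity at almost every time. Since
$\bar\varphi\in W^{2,s}_{\rm loc}$ and $p>N$, we have $\nabla\bar\varphi\in L^p_{\rm loc}$.
Testing \eqref{state-u} with $v/g(\bar\varphi)$, where $v\in C_c^\infty(\Omega)^N$, gives
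\begin{equation}\label{strongform}
-\dv\C e(\bar u)=\big(\bar\ell+\Sigma\nabla\bar\varphi\big)/g(\bar\varphi)\in L^s_{\rm loc}.
\end{equation}
This is an elliptic system with constant coefficients, so $\bar u\in W^{2,s}_{\rm loc}$ and
$\Sigma\in W^{1,s}_{\rm loc}$. Define $r>1$ by $\frac1r=\frac12+\frac1p=\frac1q+\frac1s$.
Then $w\Sigma\in W^{1,r}_{\rm loc}$. In the same way, \eqref{OS2} gives
\[
-\dv\C e(m)=\big(\bar u-u_d+\dv(w\Sigma)+g'(\bar\varphi)\C e(m)\nabla\bar\varphi\big)
/g(\bar\varphi)\in L^r_{\rm loc}.
\]
Thus $m\in W^{2,r}_{\rm loc}$ and
$\sigma:=g(\bar\varphi)\C e(m)+w\Sigma\in W^{1,r}_{\rm loc}$.

We now use the level set property repeatedly. By \eqref{strongform}, $\bar\ell=0$ a.e.\ in
$E$. By \eqref{OS4}, $\bar\ell\in H^2(0,T;L^2(\Omega)^N)$ and
$m=\nu(\partial_t^2\bar\ell-\bar\ell)$. Applying the level set property twice in time, we
find $m=0$ a.e.\ in $E$. Hence $e(m)$, $\sigma$ and $\dv\sigma$ vanish a.e.\ in $E$. By
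\eqref{OS2}, $\bar u=u_d$ a.e.\ in $E$. So $e(u_d)=e(\bar u)=0$ a.e.\ in $E$, which forces
$|E|=0$.
\end{proof}

\begin{remark}
For $j=0$ and $M$ large enough, this problem has a global minimizer. Indeed, the cost of
$\ell=0$ is bounded independently of $M$ and $\beta$. So we can choose $M$ such that all
loads of no greater cost lie in a closed ball of $\U$ contained in $\mathcal O$. The direct
method then applies, by the continuity of $S$ and the compact embedding of $\U$.
\end{remark}

\subsection{The effect of fatigue}

Here the objective is arbitrary. On the biactive set the damage is frozen while fatigue
keeps accumulating. Without a driving force, the material can then stay at the threshold
only if $\kappa$ solves a particular differential equation.

\begin{theorem}[Strong stationarity due to fatigue]\label{thm:fatigue}
Let $H(d)(t)=\int_0^td\,d\tau$. Let $\kappa$ be real analytic with $\kappa(0)\ne0$, and
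suppose that there are no polynomials $P_j$ of degree at most $j$ such that
\begin{equation}\label{ode}
\kappa=P_0+P_1\kappa'+P_2\kappa''\qquad\text{on }\R .
\end{equation}
Then $|Q_0|=0$ for every load in $\mathcal O$. Consequently, B- and strong stationarity for
\eqref{P} are equivalent for every objective.
\end{theorem}

The hypothesis holds for all logistic laws
\[
\kappa(\theta)=\kappa_0+\frac{\kappa_1}{1+e^{k(\theta-\theta_0)}},\qquad
\kappa_0\ge0,\quad\kappa_1,k>0,\quad\theta_0\in\R,
\]
which describe a drop in toughness near the fatigue level $\theta_0$. Such a function is
meromorphic with infinitely many simple poles. Comparing the orders of the poles in
\eqref{ode} gives first $P_2=0$ and then $P_1=0$, so $\kappa$ would be constant.

We write $\Delta^av$ for the Lebesgue density of a measure $\Delta v$, and we use the
following result of Ambrosio, Ponce and Rodiac \cite[Theorem 1.1]{APR}. If
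$v\in L^1_{\rm loc}(\Omega)$ and the distribution $\Delta v$ is a locally finite measure,
then
\begin{equation}\label{APR}
\Delta^av=0\quad\text{a.e.\ on every level set of }v .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fatigue}]
We omit the bars and write $\theta=H(d)$.

\emph{Step 1: the Laplacians are measures.} For $v\in H^1(\Omega)$ set
\[
[v]=\sup\Big\{\int_\Omega\nabla v\cdot\nabla\phi\,dx:\phi\in H^1(\Omega),\ |\phi|\le1\Big\}.
\]
This seminorm is weakly lower semicontinuous and bounds the total variation of $\Delta v$
in $\Omega$. If $v\in C(\overline\Omega)$, $[v]<\infty$ and $F\in C^2(\R)$, then for bounded
$\phi\in H^1(\Omega)$
\begin{equation}\label{chain}
\int_\Omega\nabla F(v)\cdot\nabla\phi\,dx
=\int_\Omega\nabla v\cdot\nabla(F'(v)\phi)\,dx-\int_\Omega F''(v)|\nabla v|^2\phi\,dx .
\end{equation}
It follows that
\[
[F(v)]\le\|F'(v)\|_\infty[v]+\int_\Omega|F''(v)||\nabla v|^2\,dx,\qquad
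\Delta^aF(v)=F'(v)\Delta^av+F''(v)|\nabla v|^2 .
\]
If $F$ is convex with $0\le F'\le1$, then \eqref{chain} with $\phi=1$ bounds the last
integral by $[v]$. Approximating the positive part by such $F$ yields the Kato-type estimate
$[v_+]\le2[v]$.

Keep $\varphi\in C([0,T];\W)$ fixed and consider the Picard iterates $d_n$ for
\eqref{state-d}, starting from $d_0=0$. They converge to $d$ uniformly on $\overline Q$. The
functions $a_n(t)=\sup_{\tau\le t}\|\nabla d_n(\tau)\|_2$ satisfy
$a_{n+1}(t)\le c\int_0^t(1+a_n)\,d\tau$, so they are uniformly bounded. Given this bound and
$[\varphi(t)]\le\|\Delta\varphi(t)\|_1\le c$, the estimates above give the same recursion
for $\sup_{\tau\le t}[d_n(\tau)]$. We pass to the limit and use \eqref{state-d}. Thus
$d(t)$, $\theta(t)$, $z(t)$ and $\dot d(t)$ are continuous on $\overline\Omega$ and bounded
in $H^1(\Omega)$ and in $[\,\cdot\,]$, uniformly in $t$.

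\emph{Step 2: their time derivatives.} If a finite measure on a product of Euclidean
domains has the form $da\otimes\mu_a$, then its Lebesgue density at $(a,\cdot)$ is that of
$\mu_a$, for a.e.\ $a$. Indeed, the singular parts are carried by the set where the upper
density of $|\mu_a|$ is infinite, and this set is negligible by Fubini's theorem.

Apply this to the finite measure $\mu=dt\otimes\Delta\dot d(t)$ on $Q$. By \eqref{APR}, its
density $\mu^a$ vanishes a.e.\ in $\{\dot d=0\}\supset Q_0$. Next we disintegrate with
respect to $x$. Outside a set $(0,T)\times\Omega_0$ with $|\Omega_0|=0$, we have
$\mu=\mu_x\otimes dx$, where $\mu_x$ is a finite measure on $(0,T)$ with density
$\mu^a(\cdot,x)$. Put
\[
A(t,x)=\mu_x((0,t)),\qquad B(t,x)=\int_0^tA(\tau,x)\,d\tau .
\]
Since $\Delta d(t)=\mu((0,t)\times\cdot)$, we have $A(t)=\Delta^ad(t)$ and
$B(t)=\Delta^a\theta(t)$. For a.e.\ $x$, the function $A(\cdot,x)$ has bounded variation,
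and its classical derivative equals $\mu^a(\cdot,x)$ a.e. Moreover, $\nabla\dot d=0$ a.e.\
in $\{\dot d=0\}$. Choose representatives of $\nabla d$ and $\nabla\theta$ that are
absolutely continuous in time. Then $\Theta=(\theta,\nabla\theta,B)$ and
$\Xi=(d,\nabla d,A)$ have the classical partial derivatives
\begin{equation}\label{flow}
\partial_t\Theta=\Xi,\qquad\partial_t\Xi=0\qquad\text{a.e.\ in }Q_0 .
\end{equation}

\emph{Step 3: the equation for $\kappa$.} By \eqref{state-phi},
\begin{equation}\label{lap}
\alpha\Delta\varphi=\beta(\varphi-d)=\kappa(\theta)\qquad\text{a.e.\ in }Q_0 .
\end{equation}
Together with \eqref{APR} for $z(t)$, this gives
\[
\Pi(\Theta,\Xi):=\tfrac\beta\alpha\kappa(\theta)-\beta A-\kappa'(\theta)B
-\kappa''(\theta)|\nabla\theta|^2=0\qquad\text{a.e.\ in }Q_0 .
\]
Let $\Pi_k(\Theta,\Xi)=\partial_\tau^k\Pi(\Theta+\tau\Xi,\Xi)|_{\tau=0}$. By \eqref{flow},
$\partial_t[\Pi_k(\Theta,\Xi)]=\Pi_{k+1}(\Theta,\Xi)$ a.e.\ in $Q_0$. At a non-isolated zero
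of a function of one variable, the derivative vanishes if it exists, and there are only
countably many isolated zeros. By induction, all $\Pi_k(\Theta,\Xi)$ vanish a.e.\ in $Q_0$.
By analyticity, at a.e.\ point of $Q_0$ and for all $\tau\in\R$,
\[
\tfrac\beta\alpha\kappa(\theta+\tau d)=\beta A+(B+\tau A)\,\kappa'(\theta+\tau d)
+|\nabla\theta+\tau\nabla d|^2\,\kappa''(\theta+\tau d).
\]
If $d\ne0$ at such a point, this is an equation of the form \eqref{ode}. Hence $d=0$ a.e.\
in $Q_0$. As $d$ is non-negative and non-decreasing in time, also $\theta=0$ there, and so
$\varphi=\kappa(0)/\beta$. Thus $\Delta\varphi=0$ a.e.\ in $Q_0$. Since $\kappa(0)\ne0$,
this is compatible with \eqref{lap} only if $|Q_0|=0$.
\end{proof}

\subsection{Boundary tractions}

If the load acts on $\Gamma_N=\partial\Omega\setminus\Gamma_D$ only, interior estimates can
prevent the concentration in Proposition \ref{prop:peak}. The conclusion of Theorem
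\ref{thm:main} may then be false.

\begin{theorem}[Failure of strong stationarity]\label{thm:traction}
Replace $\U$ by $H^1(0,T;L^2(\Gamma_N)^N)$. There are data satisfying Assumption
\ref{ass:model} with $N=2$ and $\kappa>0$, a smooth convex objective, and a strict local
minimizer of \eqref{P} with $\Sigma\ne0$ everywhere, such that \eqref{OS1}--\eqref{OS3} has
no solution satisfying \eqref{OS6}.
\end{theorem}
\begin{proof}
\emph{Step 1: the state.} Let $\Omega=(0,1)^2$, $\Gamma_D=\{0\}\times[0,1]$, $u_D=0$,
$\alpha=\epsilon=1$ and $\kappa\equiv\frac12$. Let $\C$ be the identity, and let $g$ be
smooth with $g'=-1$ on $[0,\frac12]$. Since $p\le4$, $L^2(\Gamma_N)^2$ embeds in
$W_D^{-1,p}$. For $\beta\ge1$,
\[
\bar d=0,\qquad\bar u=(x_1,0),\qquad\bar\varphi=1/(2\beta)
\]
solves \eqref{state} for the traction $\bar\ell$ that equals $(g(\bar\varphi),0)$ on the
edge $\{x_1=1\}$ and vanishes elsewhere. This traction is bounded independently of $\beta$.
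So we can fix $M$, and then $\beta\ge\max(\beta_0,1)$, with $\bar\ell\in\mathcal O$. We have
$\bar z=0$ and $\Sigma\ne0$ in all of $Q$. The operators $\K$ and $D$ act pointwise in time
and depend neither on $t$ nor on $T$.

\emph{Step 2: two estimates.} The map $y\mapsto R(0,y)$ is symmetric and bounded from
$L^2(\Omega)$ to $\W\subset L^\infty(\Omega)$. By duality, $\|\K y\|_1\le c_1\|y\|_1$ for
some $c_1>0$. We choose $T=3/(4c_1)$.

If $h$ is a traction, then $\A^{-1}(h,0)$ solves a homogeneous elliptic system with
constant coefficients in $\Omega$. So $Dh$ is annihilated by the determinant of this system,
which is a scalar elliptic operator. Interior estimates give
$\sup_{\Omega'}|Dh|\le c\|Dh\|_1$ for $\Omega'\Subset\Omega$. Hence there is a disc
$E\subset\Omega$ with $\int_E|Dh|\le\frac18\|Dh\|_1$ for all tractions $h$. Put
$\zeta=1-2\chi_E$. Whenever $z=Dh+f$, we obtain
\begin{equation}\label{nopeak}
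\int_\Omega\zeta|z|\,dx\ge\tfrac34\|Dh\|_1-\|f\|_1\ge\tfrac34\|z\|_1-2\|f\|_1 .
\end{equation}

\emph{Step 3: local optimality.} With $z=\beta(\varphi-d)-\frac12$, define
\[
J(d,u,\varphi,\ell)=\int_Q\zeta\,\big(2d-(T-t)z\big)+\nu\|\ell-\bar\ell\|_\U^2 .
\]
On solutions of \eqref{state} we have $\dot d=z_+$, so the integral equals
$\int_Q(T-t)\zeta|z|$. Let $h=\ell-\bar\ell$ be small in $\U$. By Lemmas \ref{lem:gronwall}
and \ref{lem:elliptic}, $\max_t\|d(t)\|_2\le c\|h\|_\U$, and Taylor's theorem gives
$\|z(t)-\K d(t)-Dh(t)\|_2\le c\|h\|_\U^2$. Thus \eqref{nopeak} applies with
\[
\|f(t)\|_1\le c_1\int_0^t\|z\|_1\,d\tau+c\|h\|_\U^2 .
\]
Since $\int_0^T(T-t)\int_0^t\|z\|_1\,d\tau\,dt\le\frac T2\int_0^T(T-t)\|z\|_1\,dt$, we get
\[
\int_Q(T-t)\zeta|z|\ge\big(\tfrac34-c_1T\big)\int_0^T(T-t)\|z\|_1\,dt-c_2\|h\|_\U^2
=-c_2\|h\|_\U^2 .
\]
For $\nu>c_2$, the load $\bar\ell$ is therefore a strict local minimizer.

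\emph{Step 4: no multipliers.} Suppose that \eqref{OS1}--\eqref{OS3} hold with
$0\le\lambda\le\xi$. Then \eqref{S1} holds with $\gamma$ from \eqref{gamma}, that is,
\[
\int_Q(T-t)\zeta\,(2\dot y-\K y)=\int_Q(\xi\dot y-\lambda\K y)
\qquad\forall\,y\in H^1_0(0,T;L^2(\Omega)).
\]
Let $y$ solve $\dot y=(\K y)_++\chi_E$. Then the right-hand side is non-negative. By
Gronwall's lemma, $\|\K y(t)\|_1\le(e^{c_1T}-1)|E|<2|E|$. So the left-hand side equals
\[
\int_Q(T-t)\zeta\,\big(|\K y|+2\chi_E\big)
\le\int_0^T(T-t)\big(\|\K y(t)\|_1-2|E|\big)\,dt<0,
\]
which is a contradiction.
\end{proof}

\end{document}
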